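# A SHORT CONVERGENCE PROOF FOR A PROXIMAL-GRADIENT METHOD ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bento and Santiago studied a backtracking proximal-gradient method for minimizing the sum of a continuously differentiable function and a real-valued convex function on a finite-dimensional Hadamard manifold. They proved that, for a 1-coercive objective, the iterates are bounded and accumulate only at critical points. We give a short proof of this theorem. It rests on one observation: a point near which arbitrarily small stepsizes are rejected is critical. The same observation shows that the line search terminates. The proof uses no comparison of triangles, no parallel transport and no descent estimate for the proximal step. Coercivity is used only to bound the iterates.

**Keywords.** Backtracking; Composite optimization; Hadamard manifolds; Proximal-gradient method.

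## 1. INTRODUCTION

Let $\mathscr M$ be a finite-dimensional Hadamard manifold, let $f:\mathscr M\to\mathbb R$ be continuously differentiable, and let $g:\mathscr M\to\mathbb R$ be convex. We consider the problem

$$\min_{x\in\mathscr M}F(x):=f(x)+g(x).\tag{1.1}$$

No Lipschitz condition, local or global, is imposed on $\operatorname{grad}f$.

The Euclidean proximal-gradient method goes back to Fukushima and Mine [9]. In [11], Kanzow and Mehlitz analyzed its backtracking version for a merely continuous gradient, allowing a nonconvex $g$ that is continuous on its domain. On Hadamard manifolds, Feng et al. [6] studied the iteration consisting of a geodesic gradient step followed by a proximal step, with a constant stepsize and a Lipschitz gradient. Bergmann et al. [3] treated nonconvex $g$ on manifolds of bounded curvature, again with a Lipschitz condition on the gradient. More recently, Ferreira et al. [7] proved stationarity of accumulation points, without Lipschitz or coercivity assumptions, for a projected gradient method that searches along a feasible geodesic.

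The closest work is that of Bento and Santiago [2], who combined the step of [6] with the line search of [11]. Their main result [2, Theorem 4.1] states that, if $F$ is 1-coercive, the iterates are bounded and all their accumulation points are critical. It is the only proof of this result that we know. It derives a descent estimate from the comparison theorem for triangles and uses it to show that the displacement of a rejected step, divided by the stepsize, tends to zero. It then bounds a subgradient of $F$ by means of this quotient and a parallel transport inequality from [6]. A separate argument shows that the line search is finite. These steps occupy Lemmas 3.1–3.3 and 4.1–4.3 of [2].

In this paper, we compute the limit of that quotient instead of estimating it. Consider a step from $x$ to $y$ with stepsize $\alpha$, where $x\to p$ and $\alpha\to0$. Along a subsequence, $(x-y)/\alpha$ converges, in coordinates, to a vector $s\in\operatorname{grad}f(p)+\partial g(p)$. If the steps are rejected, the rejection inequality becomes

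$$\|s\|^2\le\tfrac{\sigma}{2}\|s\|^2,$$

where $\sigma$ is the sufficient decrease parameter. Hence $s=0$. This is Lemma 3.1 below, and both the finiteness of the line search and the convergence theorem follow from it in a few lines. The argument works for $\sigma\in(0,2)$, which includes the range $(0,1)$ of [2], and it does not use coercivity to prove criticality.

Several ingredients are borrowed. Passing to the limit in the last rejected step is the classical treatment of Armijo's rule for smooth functions; see [4, Proposition 1.2.1] and, on manifolds, [1, Theorem 4.3.1]. The distinction between vanishing and nonvanishing stepsizes and the use of the mean value theorem also occur in [2, 11]. In Euclidean space, the identity $x-y=\alpha(\nabla f(x)+w)$ with $w\in\partial g(y)$ is standard; see, e.g., [10, Appendix A]. Our contribution is to note that this identity persists on $\mathscr M$ up to $O(\alpha^2)$, because $g$ is finite and convex, and that this suffices for the smooth Armijo argument to replace the estimates of [2].

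Section 2 collects the background. Section 3 states the method, proves the key lemma and shows that the method is well defined. Section 4 contains the convergence theorems, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

We use the following textbook facts [5]. Closed bounded subsets of $\mathscr M$ are compact. The map $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism from $T\mathscr M$ onto $\mathscr M\times\mathscr M$, and $d(x,y)=\|\exp_x^{-1}y\|$. The closed ball with center $x$ and radius $r$ is denoted by $\bar{\mathscr B}(x,r)$.

In particular, $\mathscr M$ has a global chart. We fix one and identify $\mathscr M$ and each tangent space with $\mathbb R^m$. Sums and differences of points, and limits of tangent vectors, are taken in these coordinates. We write $|\cdot|$ for the coordinate norm. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Riemannian metric, which depends continuously on the base point. The two norms are uniformly equivalent over compact sets of base points.

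Since $\exp_x0=x$ and the differential of $\exp_x$ at $0$ is the identity, Taylor's formula gives

$$\exp_xv=x+v+O(|v|^2),\qquad \exp_y^{-1}x=x-y+O(|x-y|^2),\tag{2.1}$$

uniformly for $x,y,v$ in compact sets.

### 2.2. Convexity in Hadamard manifolds

Convexity of $g$ means convexity along every geodesic. A real-valued convex function on $\mathscr M$ is continuous [14, Chapter 3]. Its subdifferential $\partial g(y)$ is the set of all $w\in T_y\mathscr M$ such that

$$g(x)\ge g(y)+\langle w,\exp_y^{-1}x\rangle\qquad\text{for all }x\in\mathscr M.\tag{2.2}$$

Taking limits in (2.2) shows that $\partial g$ has closed graph: if $y_n\to p$, $w_n\in\partial g(y_n)$ and $w_n\to w$, then $w\in\partial g(p)$.

For $z\in\mathscr M$ and $\alpha>0$, the function $g+\frac1{2\alpha}d^2(\cdot,z)$ has a unique minimizer $\operatorname{prox}_{\alpha g}(z)$, which is characterized by

$$y=\operatorname{prox}_{\alpha g}(z)\iff\tfrac1\alpha\exp_y^{-1}z\in\partial g(y);\tag{2.3}$$

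see [8].

**Definition 2.1.** A point $p$ is *critical* for Problem (1.1) if $-\operatorname{grad}f(p)\in\partial g(p)$.

The subgradient in (2.3) can be bounded in terms of $z$ alone.

**Lemma 2.1.** *If $w\in\partial g(y)$ and $z=\exp_y(\alpha w)$ with $\alpha>0$, then $\|w\|\le\max_{\bar{\mathscr B}(z,1)}g-g(z)$.*

*Proof.* We may assume $w\ne0$. Put $\varphi(r):=g(\exp_y(rw/\|w\|))$ and $a:=\alpha\|w\|$. By (2.2) and the convexity of $\varphi$,

$$\|w\|\le\varphi(1)-\varphi(0)\le\varphi(a+1)-\varphi(a).$$

Here $\varphi(a)=g(z)$, and $\varphi(a+1)$ is the value of $g$ at a point of $\bar{\mathscr B}(z,1)$. □

## 3. THE PROXIMAL-GRADIENT METHOD

Fix $\sigma\in(0,2)$.

**Definition 3.1.** For $x\in\mathscr M$ and $\alpha>0$, set

$$P_\alpha(x):=\operatorname{prox}_{\alpha g}\big(\exp_x(-\alpha\operatorname{grad}f(x))\big).$$

The stepsize $\alpha$ is *accepted at $x$* if

$$F(x)-F(P_\alpha(x))\ge\frac{\sigma}{2\alpha}\,d^2(x,P_\alpha(x)),\tag{3.1}$$

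and *rejected at $x$* otherwise.

**Algorithm 1.**

- **Step 0.** Take $x_0\in\mathscr M$, $\tau\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}<\infty$. Set $k:=0$.
- **Step 1.** Pick any $\alpha_k^0\in[\alpha_{\min},\alpha_{\max}]$ and set $\alpha:=\alpha_k^0$.
- **Step 2.** Compute $P_\alpha(x_k)$.
- **Step 3.** If $P_\alpha(x_k)=x_k$, stop.
- **Step 4.** If $\alpha$ is rejected at $x_k$, replace $\alpha$ by $\tau\alpha$ and go to Step 2. Otherwise set $\alpha_k:=\alpha$ and $x_{k+1}:=P_{\alpha_k}(x_k)$, increase $k$ by one, and go to Step 1.

For $\sigma\in(0,1)$, this is Algorithm 1 of [2]. As prescribed in the discussion following that algorithm, the stepsize is restarted at every outer iteration.

The whole analysis depends on the next lemma.

**Lemma 3.1.** *Let $p_n\to p$ in $\mathscr M$ and $0<t_n\to0$. If $t_n$ is rejected at $p_n$ for every $n$, then $p$ is critical.*

*Proof.* Put $y_n:=P_{t_n}(p_n)$. By (2.3), there is $w_n\in\partial g(y_n)$ such that

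$$\exp_{y_n}(t_nw_n)=\exp_{p_n}(-t_n\operatorname{grad}f(p_n))=:z_n.\tag{3.2}$$

Since $z_n\to p$ and $g$ is continuous, Lemma 2.1 shows that $\|w_n\|$ is bounded. Hence $d(y_n,z_n)=t_n\|w_n\|\to0$, and so $y_n\to p$. After passing to a subsequence, $w_n\to w\in\partial g(p)$. We show that $s:=\operatorname{grad}f(p)+w$ is zero.

Expanding both sides of (3.2) by (2.1) gives

$$p_n-y_n=t_n\big(\operatorname{grad}f(p_n)+w_n\big)+O(t_n^2).$$

Together with the second formula in (2.1), this yields

$$v_n:=\frac{p_n-y_n}{t_n}\to s,\qquad u_n:=\frac{\exp_{y_n}^{-1}p_n}{t_n}\to s.$$

By the mean value theorem, $f(p_n)-f(y_n)=t_n\,df(\xi_n)[v_n]$ for some $\xi_n$ on the coordinate segment from $y_n$ to $p_n$, and $\xi_n\to p$. By (2.2), $g(p_n)-g(y_n)\ge t_n\langle w_n,u_n\rangle$. Since $t_n$ is rejected at $p_n$ and $d(p_n,y_n)=t_n\|u_n\|$, we obtain

$$df(\xi_n)[v_n]+\langle w_n,u_n\rangle\le\frac{F(p_n)-F(y_n)}{t_n}<\frac\sigma2\|u_n\|^2.$$

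The left side tends to $\langle\operatorname{grad}f(p)+w,s\rangle=\|s\|^2$, and the right side tends to $\frac\sigma2\|s\|^2$. As $\sigma<2$, it follows that $s=0$. □

**Proposition 3.1.** *If $x_k$ is critical, Algorithm 1 stops at $x_k$. Otherwise, it produces $x_{k+1}$ after finitely many trials.*

*Proof.* By (2.3), for any $\alpha>0$, the equality $P_\alpha(x_k)=x_k$ is equivalent to $-\operatorname{grad}f(x_k)\in\partial g(x_k)$. Thus Step 3 stops the algorithm exactly when $x_k$ is critical. If all trials at $x_k$ were rejected, Lemma 3.1 with $p_n=x_k$ and $t_n=\tau^n\alpha_k^0$ would show that $x_k$ is critical. □

**Remark 3.1.** The restriction $\sigma<2$ is necessary. For $\mathscr M=\mathbb R$, $f(x)=x^2/2$ and $g=0$, condition (3.1) at $x\neq0$ reads $\alpha\le2-\sigma$.

## 4. CONVERGENCE ANALYSIS

In this section, $\{x_k\}$ is an infinite sequence generated by Algorithm 1. Recall that $F$ is *1-coercive* if $F(x)/d(x_0,x)\to\infty$ as $d(x_0,x)\to\infty$. The following theorem contains [2, Theorem 4.1].

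**Theorem 4.1.** *Every accumulation point of $\{x_k\}$ is critical for Problem (1.1). If the set $\{x:F(x)\le F(x_0)\}$ is bounded, in particular if $F$ is 1-coercive, then $\{x_k\}$ is bounded.*

*Proof.* By (3.1), $\{F(x_k)\}$ is nonincreasing, which gives the second assertion.

Let $p$ be an accumulation point. By monotonicity and continuity, $F(x_k)\to F(p)$. Hence (3.1) gives

$$d^2(x_k,x_{k+1})\le\frac{2\alpha_{\max}}{\sigma}\big(F(x_k)-F(x_{k+1})\big)\to0.\tag{4.1}$$

Choose a subsequence along which $x_k\to p$ and $\alpha_k\to\bar\alpha\in[0,\alpha_{\max}]$. The limits below are taken along this subsequence.

If $\bar\alpha=0$, then eventually $\alpha_k<\alpha_{\min}$, so the preceding trial $\alpha_k/\tau$ was rejected at $x_k$. By Lemma 3.1, $p$ is critical.

If $\bar\alpha>0$, we use (2.3) and the fact that $x_{k+1}\to p$, by (4.1), to obtain

$$\partial g(x_{k+1})\ni\frac1{\alpha_k}\exp_{x_{k+1}}^{-1}\!\big(\exp_{x_k}(-\alpha_k\operatorname{grad}f(x_k))\big)\longrightarrow-\operatorname{grad}f(p).$$

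Since $\partial g$ has closed graph, $p$ is critical. □

We also recover [2, Theorem 4.2], without coercivity. The deduction is the classical one associated with Ostrowski [13]; see also [12, Lemma 4.10].

**Theorem 4.2.** *If an accumulation point $p$ of $\{x_k\}$ is an isolated critical point, then $x_k\to p$.*

*Proof.* Choose $r>0$ such that $\bar{\mathscr B}(p,2r)$ contains no other critical point. By Theorem 4.1, the compact shell $\{x:r\le d(x,p)\le2r\}$ contains no accumulation point, so $x_k$ lies outside it for all large $k$. By (4.1), also $d(x_k,x_{k+1})<r$ for all large $k$. For such $k$, the inequality $d(x_k,p)<r$ implies $d(x_{k+1},p)<2r$, and hence $d(x_{k+1},p)<r$.

Since $p$ is an accumulation point, a tail of the sequence therefore lies in the compact ball $\bar{\mathscr B}(p,r)$. There $p$ is its only accumulation point, so $x_k\to p$. □

## 5. CONCLUSION

For $f$ continuously differentiable and $g$ real-valued and convex on a finite-dimensional Hadamard manifold, the convergence results of [2] follow from one limit in the rejected line search inequality. Curvature enters only through the standard facts of Section 2, which make the exponential map invertible and the proximal step well defined. The proof of Lemma 3.1 uses the finiteness of $g$ to bound the subgradients $w_n$. It does not cover extended-valued functions such as indicators of convex sets, which also lie outside the setting of [2].
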